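# The Price of Training Separately: Minimax Rates for Generative Modeling on Multiple Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Training one conditional generative model on $K$ similar sources gives an error bound up to $\sqrt K$ times smaller than training $K$ models. Separately trained models, however, can be merged, distilled, averaged over many rounds, or fine-tuned on one source after another. We determine how much of the advantage such methods can recover. Each source holds $m$ of the $n$ samples. We allow any interactive procedure in which, for every $t$, at most $b$ bits pass between the first $t$ sources and the rest. For autoregressive and energy-based models built on ReLU networks of depth $L$ with $S$ parameters, the minimax average total variation error is, up to logarithmic factors,
$$\sqrt{LS/\min\{n,\;m+b/R\}},$$
where $R$ is the length of one raw sample. In the worst case, therefore, no use of the $b$ bits improves on sending raw samples. Gaussian models behave differently: one checkpoint recovers the whole advantage. For one-shot merging, the lower bound persists on a family that joint training learns in polynomial time. The proof rests on a simulation theorem for any number of rounds, which also gives a memory lower bound for multi-pass learning from noisy labels.

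## 1 Introduction

Large generative models learn from many sources at once. Wang et al. (2025) asked whether it is better to fit one model to all sources or one model to each, and answered by comparing upper bounds for maximum likelihood estimation. Their bounds for Gaussian models, autoregressive models (ARMs) and energy-based models (EBMs) follow a common law. When most parameters are shared, joint training on $K$ sources improves the bound by a factor of $\sqrt K$.

This comparison has no lower bound, and its separately trained models are never combined. In practice they are combined by weight averaging (Wortsman et al., 2022), federated averaging (McMahan et al., 2017), distillation or sequential fine-tuning. The choice between mixing data and merging models is an active empirical question (Aakanksha et al., 2024). So the basic issue remains: *must the data be brought together, or is it enough to bring the models together?*

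Our first contribution is a general lower bound (Section 3). It covers all these strategies, with unlimited local computation and any number of rounds. The only restriction is a budget of $b$ bits across each cut of the list of sources. Total communication may be $K$ times larger.

Our second contribution is the resulting minimax rate for the ARMs and EBMs of Wang et al. (Section 4). Let $R$ be the length of a sample and $m$ the number of samples per source. Up to logarithmic factors, the best achievable gain over single-source training is
$$\sqrt{K_{\rm eff}},\qquad K_{\rm eff}=\min\Big\{K,\;1+\frac{b}{mR}\Big\}.$$
Another source counts only to the extent that its raw data fit in the budget. This holds even when all sources are identical. The cases $b=0$ and $b=\infty$ show that both upper bounds of Wang et al. are tight. For Gaussian models a single checkpoint gives the full gain, so their three examples differ sharply in whether joint training is needed.

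The main technical difficulty is that many sources together can afford to exchange far more information than is needed to learn the model. Bounds that add up the information in all messages are then vacuous. We show instead that the likelihood of what crosses a cut is governed by $O(b/R)$ samples. The proof is an induction over a balanced tree of intervals, and it never refers to the order of the messages.

Finally, we show that the failure of one-shot merging is not caused by computational hardness. It occurs on a family that is learned exactly by two rounds of majority votes.

## 2 Problem formulation

**Elementary notations.** The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. The number $N$ exceeds a large absolute constant and bounds $n$ and all size parameters of the model. We put $\ell=\lceil\log_2N\rceil$, and $\tilde O,\tilde\Theta$ hide powers of $\ell$. We write $x_+=\max\{x,0\}$ and $\mathbb I(\cdot)$ for an indicator.

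### 2.1 Data from multiple sources

As in Wang et al. (2025), source $k\in[K]$ has law $p_k=p_{\phi_k,\psi}(\cdot\mid k)$, where $\psi$ is shared and $\phi_k$ is source-specific. The model $\mathcal P$ is the set of all such tuples $(p_1,\dots,p_K)$, and it contains the truth. We fix the sample counts rather than drawing source labels at random. Source $k$ supplies a dataset $X_k$ of $m$ independent samples, and $n=Km$.

### 2.2 Training under a budget

**Definition 2.1 (Scheme with budget $b$).** Sites $1,\dots,K$ stand on a line, and site $k$ holds $X_k$. In each step of a schedule fixed in advance, one site sends one bit to a neighbor. The bit may depend on the site's data, the bits it has received, and shared or private randomness. Each link carries at most $b$ bits in total. At the end, site $k$ outputs an arbitrary distribution $\hat p_k$ based on the same information.

The line is an accounting device, since messages can be relayed. With checkpoints of $b_0$ bits, common strategies have the following budgets. Each may end with local fine-tuning.

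| Strategy | Budget |
|---|---|
| Single-source training | $0$ |
| Any merging or distillation of $K$ checkpoints | $Kb_0$ |
| Weight averaging, or merging along a balanced binary tree | $O(b_0\log K)$ |
| $T$ rounds of federated averaging | $O(Tb_0\log K)$ |
| $T$ epochs of sequential fine-tuning | $2Tb_0$ |
| Joint training | $\infty$ |

**Evaluation.** We study the minimax average total variation (TV) error
$$\mathcal R(b)=\inf_{\text{schemes with budget }b}\ \sup_{\mathcal P}\ \mathbb E\Big[\frac1K\sum_{k=1}^K\mathrm{TV}(\hat p_k,p_k)\Big].$$

## 3 Provable limit of separate training

### 3.1 Complexity of the distribution space

An *item* is a pair $(a,y)$ consisting of a key $a\in\{0,1\}^H$ and a label $y\in\{\pm1\}$. For $g:\{0,1\}^H\to\{\pm1\}$ and a bias $0<\varepsilon\le1/2$, let
$$p_g(a,y)=2^{-H-1}\big(1+\varepsilon\,y\,g(a)\big).$$
We measure the richness of a model by the random functions $g$ for which it can express $p_g$. Put $\eta=N^{-10}$ and $J=\ell+3$.

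**Definition 3.1 ($r$-diffuse function).** A random function $g$ is *$r$-diffuse* if there is a family of *regular* sets of keys, closed under subsets and containing all singletons, such that:

1. With probability at least $1-\eta$, $n$ independent uniform keys are distinct and form a regular set.
2. If $T$ is a union of at most $J$ regular sets and $|T|\le r$, then $\big|\mathbb E\prod_{a\in T}g(a)\big|\le\eta^{|T|}$.

A collection of items is regular if its keys are distinct and form a regular set.

For a collection $U$ of items, let $\lambda=\operatorname{artanh}\varepsilon$ and define
$$Z_U=\lambda\sum_{(a,y)\in U}y\,g(a),\qquad \Lambda_g(U)=\prod_{(a,y)\in U}\big(1+\varepsilon y g(a)\big)=(1-\varepsilon^2)^{|U|/2}e^{Z_U}.$$
Thus $\Lambda_g$ is the likelihood ratio against uniform items. Its truncation is
$$w_g(U)=\Lambda_g(U)\,\mathbb I(|Z_U|\le\kappa),\qquad\kappa=\frac r{10J}.$$

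### 3.2 Lower bound for arbitrary schemes

Throughout this subsection, $g$ is $r$-diffuse, $r\ge C\ell$ is even, and $H\ge40\ell$. Write $\Pr_g$ when all sources have law $p_g$, and $\Pr_0,\mathbb E_0$ when all items are uniform. Place an observer to the right of site $K$, and let it receive a string $\Pi$ of at most $b$ bits.

**Theorem 3.2 (Simulation by few samples, proof in Appendix A.2).** *Let $s=18b/H+6$ and suppose $\varepsilon^2\min\{n,m+s\}\le cr/\ell^2$. For every deterministic scheme with budget $b$, there is a rule, not depending on $g$, that selects a regular set $F$ of at most $s$ of the samples such that*
$$\mathbb E_g\sum_v\Big|\Pr\nolimits_g(\Pi=v)-\mathbb E_0\big[\mathbb I(\Pi=v)\,w_g(F)\big]\Big|\le CN^{-3}.$$

The exact formula for $\Pr_g(\Pi=v)$ has the likelihood ratio of all $n$ samples in place of $w_g(F)$. The theorem says that all but $s$ of them can be treated as noise.

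**Theorem 3.3 (Error lower bound, proof in Appendix A.3).** *Suppose $1/N\le\varepsilon\le1/2$ and $\varepsilon^2\min\{n,m+b/H\}\le cr/\ell^2$. In any scheme with budget $b$, every function $h:\{0,1\}^H\to[-1,1]$ computed by a site satisfies*
$$\mathbb E\big[h(a)g(a)\big]\le CN^{-3},$$
*where $a$ is a fresh uniform key. Consequently $\mathbb E\,\mathrm{TV}(\hat p_k,p_g)\ge\varepsilon/4$ for every $k$.*

Taking $m=1$ gives a streaming bound. A learner that makes $T$ passes with $b_0$ bits of memory, and predicts $g$ with constant advantage, must satisfy
$$Tb_0+H\ \ge\ \frac{c\,rH}{\varepsilon^2\ell^2}.\tag{1}$$
Appendix B.1 constructs $r$-diffuse functions described by $\tilde O(r)$ bits. For these, storing $\tilde O(r/\varepsilon^2)$ samples in one pass suffices. So the right side of (1) is optimal up to logarithmic factors.

## 4 Instantiations

### 4.1 Parametric estimation on Gaussian distributions

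Let source $k$ be $\mathcal N((\phi_k,\psi),I_d)$, with bounded means and $d_1$ source-specific coordinates. Each site estimates $\phi_k$ by its own sample mean. The sites estimate $\psi$ by passing a running sum of rounded sample means along the line and back. This familiar scheme has budget $O(d\ell)$ and error
$$O\Big(\sqrt{d_1/m+(d-d_1)/n}\Big)=O\Big(\sqrt{((K-1)d_1+d)/n}\Big),$$
which is the multi-source bound of Wang et al. Here joint training is unnecessary.

### 4.2 Conditional ARMs on discrete distributions

Let $\mathcal F(L,W,S,B)$ be the class of ReLU networks with $L$ affine layers, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$.

The ARM of Wang et al. generates $x\in[M]^D$ as follows. The source label and the tokens $x_1,\dots,x_{D-1}$ are embedded in $[0,1]^{d_e}$. Each embedding is mapped to a scalar by a position-dependent affine map with coefficients in $[-B,B]$, followed by the sigmoid $\sigma$. To predict $x_t$, the first $t$ scalars are kept and the others are set to zero. A network in $\mathcal F(L,W,S,B)$ and a softmax are then applied. Only the source embedding is source-specific. We take $M\le W$ even and define the sample length as $R=D$.

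**Assumption 4.1.** For a sufficiently large absolute constant $C$,
$$B\ge1,\quad L\ge C\ell,\quad R\ge C\ell^2,\quad W\ge R\ell^C,\quad LR\ell^C\le S\le LW^2.$$
Moreover, $(K+D+M)d_e\le S/C$ for ARMs, and $Kd_e\le S/C$ for EBMs.

The first conditions allow both sparse and dense networks that can carry a sample through their layers. The last says that most parameters are shared, which is the regime of largest gain. Put
$$n_{\rm eff}=\min\{n,\;m+b/R\}.$$

**Theorem 4.2 (Minimax error for ARMs, proof in Appendix B.3).** *Under Assumption 4.1, for every $b\in[0,\infty]$,*
$$c\min\Big\{1,\ \ell^{-5}\sqrt{\frac{LS}{n_{\rm eff}}}\Big\}\ \le\ \mathcal R(b)\ \le\ \min\Big\{1,\ C\ell\sqrt{\frac{LS}{n_{\rm eff}}}\Big\}.\tag{2}$$
*The lower bound holds even when all sources are known to be identical.*

The endpoints $\sqrt{LS/m}$ and $\sqrt{LS/n}$ are the single-source and multi-source bounds of Wang et al. For $m\ge LS$, the theorem gives $\mathcal R(b)/\mathcal R(0)=\tilde\Theta(K_{\rm eff}^{-1/2})$.

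A model in this class can be stored to TV accuracy $1/N$ in $\tilde O(LS)$ bits. Consider $T$ rounds or epochs that exchange checkpoints of this size. Up to logarithmic factors, they gain nothing until $T$ reaches $mR/(LS)$, and they cannot match joint training until $T$ reaches $nR/(LS)$.

### 4.3 Conditional EBMs on continuous distributions

The EBM has density $p(x\mid k)\propto\exp(-f_\psi(x,\phi_k))$ on $[0,1]^D$, with $f_\psi\in\mathcal F(L,W,S,B)$ and $\phi_k\in[0,1]^{d_e}$. A network of depth $L$ resolves about $L$ bits of each coordinate, so the sample length is $R=DL$.

**Theorem 4.3 (Minimax error for EBMs, proof in Appendix B.3).** *Under Assumption 4.1 with $R=DL$, the bounds (2) hold for EBMs. The lower bound again holds for identical sources.*

### 4.4 Merging fails on computationally easy sources

In *one-shot merging*, site $k$ computes a checkpoint of $b_k$ bits from its own data, with $\sum_kb_k\le b$. The estimate $\hat p_k$ may use all checkpoints together with $X_k$.

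**Theorem 4.4 (An easy family that cannot be merged, proof in Appendix B.4).** *Consider ARMs or EBMs under Assumption 4.1. Let $K\ge2$, $b\ge KR$ and $n\ge LS+C\ell^6(m+b/R)$. There is a subfamily of $\mathcal P$ on which:*

1. *Every one-shot merging scheme has worst-case error at least the left side of (2).*
2. *A polynomial-time algorithm on the pooled data recovers all $K$ distributions exactly with probability at least $1-1/N$. It can also be run as two rounds of summation with budget at most $LS$.*

## 5 Related works

**Distributed estimation.** Communication–error tradeoffs are known for parametric and sparse Gaussian problems (Duchi et al., 2014; Braverman et al., 2016) and for smoothness classes (Zhu and Lafferty, 2018; Zaman and Szabó, 2022). Shamir (2014) and Steinhardt et al. (2016) showed that statistically simple problems can require much communication. These bounds charge for each machine's messages or for the whole transcript. We charge only for the busiest cut, and obtain the rate for deep generative models. The construction in Theorem 4.4 follows the masked-parity idea of Kasiviswanathan et al. (2011).

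**Learning with bounded memory.** Raz (2016) proved that one-pass learning of parities on $H$ bits needs $\Omega(H^2)$ memory or exponentially many samples. Garg et al. (2018) extended this to extractor classes. For noisy parity, Garg et al. (2021) proved $\Omega(H^2/\varepsilon)$, and the optimal $\Omega(H^2/\varepsilon^2)$ appears in arXiv:2612.49123; see also arXiv:2612.50783. Lyu et al. (2023) treat a constant number of passes. Dudeja and Hsu (2024) allow many passes, with a memory bound that weakens polynomially as the sample size grows.

Embedding one parity in a network would give $R$ rather than $LS$ in the numerator of (2). To our knowledge, (1) is the first bound that is nearly optimal in description length, key length and noise together while losing only a factor $T$ over $T$ passes. It loses powers of $\log n$ and concerns a different family, so it does not subsume the results on parity.

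**Borrowed techniques.** Lemma A.2 is a form of the density-restoring partition of Göös et al. (2017) and the spread approximation of Kupavskii and Zakharov (2024). Replacing a short message by a few fixed values is the idea of presampling (Coretti et al., 2018). Our hard functions combine small-bias spaces (Naor and Naor, 1993; Alon et al., 1992) with expander-based hashing (Siegel, 2004). The networks use bit extraction (Bartlett et al., 2019) and tent maps (Telgarsky, 2016). The new step is the induction over intervals with truncated likelihoods.

## 6 Conclusion and discussion

For deep ARMs and EBMs, the worst-case advantage of multi-source training is real. Up to logarithmic factors, recovering it requires moving as many bits as the data contain. Parameter sharing alone does not decide whether models can be merged: Gaussian and neural models obey the same sharing law but have very different communication costs.

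The results are minimax statements, and they do not predict that merging will fail on a given natural dataset. We do not know an efficient joint learner for the hard instances of Theorems 4.2 and 4.3. Theorem 4.4 supplies one only against one-shot merging. We have not optimized the logarithmic factors, and the rate is not determined when source embeddings outnumber the shared parameters.

## References

- Aakanksha et al. (2024). Mix data or merge models? Optimizing for diverse multi-task learning. arXiv:2410.10801.
- Alon, Goldreich, Håstad, Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Struct. Algorithms*.
- Bartlett, Harvey, Liaw, Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
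- Coretti, Dodis, Guo, Steinberger (2018). Random oracles and non-uniformity. *EUROCRYPT*.
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Duchi, Jordan, Wainwright, Zhang (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.
- Dudeja, Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*
- Garg, Kothari, Liu, Raz (2021). Memory-sample lower bounds for learning parity with noise. *RANDOM*.
- Garg, Raz, Tal (2018). Extractor-based time-space lower bounds for learning. *STOC*.
- Göös, Pitassi, Watson (2017). Query-to-communication lifting for BPP. *FOCS*.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith (2011). What can we learn privately? *SIAM J. Comput.*
- Kupavskii, Zakharov (2024). Spread approximations for forbidden intersections problems. *Adv. Math.*
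- Lyu, Tal, Wu, Yang (2023). Tight time-space lower bounds for constant-pass learning. *FOCS*.
- McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Naor, Naor (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*
- Raz (2016). Fast learning requires good memory. *FOCS*.
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Siegel (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*
- Steinhardt, Valiant, Wager (2016). Memory, communication, and statistical queries. *COLT*.
- Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- Wang, Zhang, Zheng, Li, Wu (2025). A theory for conditional generative modeling on multiple data sources. *ICML*.
- Wortsman et al. (2022). Model soups. *ICML*.
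- Zaman, Szabó (2022). Distributed nonparametric estimation under communication constraints. arXiv:2204.10373.
- Zhu, Lafferty (2018). Distributed nonparametric regression under communication constraints. *ICML*.
- An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
- Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

## A Proofs for Section 3

Put $\tau=N^{-8}$ and $u=\min\{n,m+s\}$. The hypotheses of Theorem 3.2 give
$$\varepsilon^2u\le c_0r/J^2,\qquad r\ge J/c_0$$
for a small absolute constant $c_0$. We drop the subscript $g$ from $w$ and $\Lambda$. Note that $0\le w\le\min\{\Lambda,e^\kappa\}$ and $w(\emptyset)=1$.

### A.1 Two preliminary lemmas

For a list of items, let $\mathrm{rep}$ be its length minus its number of distinct keys.

**Lemma A.1 (Truncated likelihoods).** *Let $U_1,\dots,U_j$, with $j\le J$, be regular sets of at most $u$ items. Let $\Gamma$ be the expectation of $\prod_i\Lambda(U_i)$ when $g$ is replaced by a uniformly random function. Then:*

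- *(a) The probability over $g$ that $w(U_1)\ne\Lambda(U_1)$ is at most $e^{-r}$.*
- *(b) $\big|\mathbb E_g\prod_iw(U_i)-\Gamma\big|\le\tau(1+\Gamma)$.*
- *(c) $\big|\mathbb E_g\prod_iw(U_i)-1\big|\le(1+2\tau)3^{\mathrm{rep}}-1$, where $\mathrm{rep}$ refers to the concatenation of the $U_i$.*

*Proof.* Write $Z=\sum_iZ_{U_i}=\sum_ac_ag(a)$. Since $\lambda\le2\varepsilon\le1$, we have
$$\sum_ac_a^2\le J^2\lambda^2u\le4c_0r,\qquad\sum_a|c_a|\le Jn.$$
Let $Z^{(\eta)}$ and $Z^{(0)}$ be $\sum_a|c_a|\xi_a$, with independent signs $\xi_a$ of mean $\eta$ and $0$ respectively.

In each monomial of $Z^p$, the keys of odd multiplicity form a union of at most $J$ regular sets. Definition 3.1 therefore gives
$$\big|\mathbb EZ^p-\mathbb E(Z^{(0)})^p\big|\le\mathbb E(Z^{(\eta)})^p-\mathbb E(Z^{(0)})^p\qquad(p\le r).\tag{3}$$
The right side is nonnegative for every $p$. By (3), symmetrization and Khintchine's inequality,
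$$\|Z\|_r\le\|Z^{(\eta)}\|_r\le\eta Jn+2\sqrt{r\cdot4c_0r}\le\delta r,\qquad\delta=5\sqrt{c_0}.$$
Applied to $J$ copies of $U_1$, this gives $\|JZ_{U_1}\|_r\le\delta r$. Markov's inequality yields $\Pr(|Z_{U_1}|>\kappa)\le(10\delta)^r\le e^{-r}$, which proves (a).

Let $\pi$ be the Taylor polynomial of the exponential of degree $r/2-1$. Let $\mathcal G$ be the event that $|Z_{U_i}|\le\kappa$ for all $i$. On $\mathcal G$ we have $|Z|\le r/10$, so Taylor's theorem gives
$$\mathbb E\big[|e^Z-\pi(Z)|\,\mathbb I_{\mathcal G}\big]\le e^{r/10}(2e\delta)^{r/2}\le e^{-r/4}.$$
Since $\|\pi(Z)\|_2\le e^{\delta r}$, part (a) and Cauchy–Schwarz give
$$\mathbb E\big[|\pi(Z)|\,\mathbb I_{\mathcal G^c}\big]\le e^{\delta r}\sqrt{Je^{-r}}\le e^{-r/4}.$$
All moments of $Z^{(0)}$ are nonnegative, so
$$0\le\mathbb Ee^{Z^{(0)}}-\mathbb E\pi(Z^{(0)})\le e^{-r/2}\,\mathbb Ee^{eZ^{(0)}}\le e^{-r/2+2e^2c_0r}\le e^{-r/4}.$$
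Finally, summing (3) with weights $1/p!$,
$$\big|\mathbb E\pi(Z)-\mathbb E\pi(Z^{(0)})\big|\le\mathbb Ee^{Z^{(\eta)}}-\mathbb Ee^{Z^{(0)}}\le\big((1+\eta)^{Jn}-1\big)\mathbb Ee^{Z^{(0)}}\le\tau\,\mathbb Ee^{Z^{(0)}}.$$
Add these four estimates and multiply by $\prod_i(1-\varepsilon^2)^{|U_i|/2}\le1$. As $3e^{-r/4}\le\tau$, we obtain (b).

The quantity $\Gamma$ factors over keys. A key occurring once contributes $1$. A key occurring $t\ge2$ times contributes a number in $[0,(3/2)^t]\subset[0,3^{t-1}]$. Hence $|\Gamma-1|\le3^{\mathrm{rep}}-1$, and (c) follows from (b). ∎

A random set $V$ is *$\eta$-spread* if $\Pr(A\subset V)\le\eta^{|A|}$ for every set $A$.

**Lemma A.2 (Core and spread remainder).** *Let $U$ be a random finite set with finitely many values. Suppose $\Pr(A\subset U)\le2^t\eta_0^{|A|}$ for all $A$, where $\eta_0\le\eta$. Then the values of $U$ can be partitioned so that:*

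- *Each part has a core $A$ contained in all its members.*
- *Conditionally on each part, $U\setminus A$ is $\eta$-spread.*
- *The core has size at least $j$ with probability at most $2^t(\eta_0/\eta)^j$.*

*Proof.* Let $\mathcal E$ be the set of values not yet assigned. Choose an inclusion-maximal $A$ with $\Pr(A\subset U\mid\mathcal E)\ge\eta^{|A|}$; the empty set satisfies this inequality. Make the members of $\mathcal E$ that contain $A$ the next part, and repeat. Maximality gives the spread property.

At the first step with $|A|\ge j$, we have $\Pr(\mathcal E)\eta^{|A|}\le2^t\eta_0^{|A|}$. Every part with a core of size at least $j$ lies in this $\mathcal E$, which gives the last claim. ∎

### A.2 Proof of Theorem 3.2

In this proof the data are uniform and independent of $g$. The symbol $\mathbb E$ averages over both.

**Conditional independence.** Let $\Pi_t$ be the transcript of the link to the right of site $t$, so that $\Pi_K=\Pi$. Let $\Pi_0$ be empty. For an interval $I$ of sites, let $X_I$ be its data and $v_I$ the transcripts of its two boundary links.

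Transcripts inside $I$ are functions of $(v_I,X_I)$. Those outside are functions of $v_I$ and the outside data.

Now cut the line at any set of links. By induction on the schedule, these links carry prescribed strings exactly when each segment, fed the prescribed incoming bits, emits the prescribed outgoing bits. This is a product event. Given the strings, the data of the segments are therefore independent, and the law of a segment $I$ depends only on $v_I$.

**Choosing the samples.** Split $[K]$ recursively into halves. This gives a binary tree of fewer than $2K$ intervals, of depth at most $\ell$. Working upward, we define for each interval a regular set $F_I\subset X_I$ of size at most $s$, as a function of $(v_I,X_I)$.

- If $I$ has children $I_1,I_2$, put $\omega=(v_{I_1},v_{I_2})$ and $U_j=F_{I_j}$.
- If $I=\{k\}$, put $\omega=v_I$ and $U_2=\emptyset$. Put $U_1=X_k$ if $X_k$ is regular, and $U_1=\emptyset$ otherwise.

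In both cases $\omega$ takes at most $2^{3b}$ values, and $U_1,U_2$ are independent given $\omega$. A union bound over sample positions gives
$$\Pr\nolimits_0(A\subset U_j\mid\omega)\le(n2^{-H})^{|A|}/\Pr\nolimits_0(\omega).$$
Apply Lemma A.2 to each $U_j$ given $\omega$, and write $U_j=A_j\sqcup V_j$ with core $A_j$. An *atom* consists of $\omega$ and the two parts containing $U_1$ and $U_2$. Given the atom, $V_1$ and $V_2$ are independent and $\eta$-spread.

Call the atom *good* if $A_1$ and $A_2$ have disjoint keys and their union is regular of size at most $s$. Set $F_I=A_1\cup A_2$ on good atoms and $F_I=\emptyset$ on the others.

Take $t=3b+H$. The values of $\omega$ with $\Pr_0(\omega)<2^{-t}$ have total probability at most $2^{-H}$. For any other value, use $n2^{-H}/\eta\le2^{-2H/3}$ in Lemma A.2. Each core then exceeds $3t/H=s/2$ with probability at most $2^{-t}$. The remaining requirements hold whenever the whole sample is regular. So the atom is bad with probability at most $\eta+3\cdot2^{-H}\le2\eta$.

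**Propagating the error.** Define the following functions of $(g,v_I)$:
$$\rho_I=\mathbb E_0[\Lambda(X_I)\mid v_I],\qquad\hat\rho_I=\mathbb E_0[w(F_I)\mid v_I],\qquad e_I=(\hat\rho_I-\rho_I)_+.$$
Define also the local error
$$\Delta_I=\big(w(F_I)-\mathbb E_0[w(U_1)w(U_2)\mid\text{atom}]\big)_++\mathbb I(X_I\text{ is not regular}).$$
For a leaf, $\Lambda(X_I)\ge w(U_1)-\mathbb I(X_I\text{ is not regular})$, so $e_I\le\mathbb E_0[\Delta_I\mid v_I]$.

For an internal node, conditional independence gives $\rho_I=\mathbb E_0[\rho_{I_1}\rho_{I_2}\mid v_I]$. Since $\rho_{I_j}\ge\hat\rho_{I_j}-e_{I_j}\ge0$,
$$\rho_{I_1}\rho_{I_2}\ge\hat\rho_{I_1}\hat\rho_{I_2}-e_{I_1}\hat\rho_{I_2}-e_{I_2}\hat\rho_{I_1}.$$
Using conditional independence once more,
$$e_I\le\mathbb E_0\big[\Delta_I+e_{I_1}w(F_{I_2})+e_{I_2}w(F_{I_1})\ \big|\ v_I\big].\tag{4}$$

Let $Y_I=\prod_{I'}w(F_{I'})$, where $I'$ ranges over the siblings of $I$ and of its ancestors. There are at most $\ell$ factors, and $Y_{[K]}=1$. Given $(g,v_I)$, the weight $Y_I$ is independent of $X_I$. Multiplying (4) by $Y_I$ and averaging therefore gives
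$$\mathbb E[Y_Ie_I]\le\mathbb E[Y_I\Delta_I]+\mathbb E[Y_{I_1}e_{I_1}]+\mathbb E[Y_{I_2}e_{I_2}].$$
Summing over the tree,
$$\mathbb E\,e_{[K]}\le\sum_I\mathbb E[Y_I\Delta_I].\tag{5}$$

**Counting repeated keys.** Fix $I$ and $j\in\{1,2\}$. Given the atom, draw a copy $V_j'$ of $V_j$, independently of everything else. Consider the sets appearing in $Y_I$, together with $F_I$, $V_j$ and $V_j'$. These are at most $J$ regular sets, each of size at most $u$.

All of them except $V_j'$ occupy disjoint positions of the sample. Their joint repetition count is thus at most $\mathrm{rep}(X_{[K]})+|V_j'\cap E|$, where $E$ is the set of at most $2n$ items whose keys occur in the sample.

Revealing keys one at a time gives $\mathbb E\,3^{\mathrm{rep}(X_{[K]})}\le(1+2n2^{-H})^n$. Given the sample, the spread property gives
$$\mathbb E\,3^{|V_j'\cap E|}=\sum_{A\subset E}2^{|A|}\Pr(A\subset V_j')\le(1+2\eta)^{2n}.$$
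Both bounds are $1+O(\tau)$. By Lemma A.1(c), any product $\Phi$ of $w$ over a subcollection of these sets satisfies
$$\mathbb E_0\big|\mathbb E_g\Phi-1\big|=O(\tau).\tag{6}$$

**Bounding the local error.** On a good atom, $\Lambda(U_1)\Lambda(U_2)=\Lambda(F_I)\Lambda(V_1)\Lambda(V_2)$. Hence
$$w(U_1)w(U_2)\ge w(F_I)w(V_1)w(V_2)-e^{3\kappa}\sum_j\mathbb I\big(w(U_j)\ne\Lambda(U_j)\big).$$
Put $x_j=\mathbb E_0[w(V_j)\mid\text{atom}]\ge0$, and note that $(1-x_1x_2)_+\le|1-x_1|+|1-x_2|$. Let $\mathcal B$ be the event that the atom is bad or $X_I$ is not regular, so $\Pr_0(\mathcal B)\le3\eta$. In all cases,
$$\Delta_I\le2\,\mathbb I_{\mathcal B}+e^{3\kappa}\sum_j\Pr\nolimits_0\big(w(U_j)\ne\Lambda(U_j)\mid\text{atom}\big)+w(F_I)\sum_j|1-x_j|.$$

Multiply by $Y_I$ and average. The first term contributes $O(\tau)$ by (6). Since $Y_Ie^{3\kappa}\le e^{r/10}$, the second contributes at most $2e^{r/10-r}$ by Lemma A.1(a).

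For the third term, $Y_I$, $V_j$ and $V_j'$ are independent given $g$ and the atom. Therefore
$$\mathbb E\big[Y_Iw(F_I)(1-x_j)^2\big]=\mathbb E\big[Y_Iw(F_I)(1-w(V_j))(1-w(V_j'))\big]=O(\tau),$$
because each of the four products in the expansion has mean $1+O(\tau)$ by (6). Also $\mathbb E[Y_Iw(F_I)]=O(1)$. By Cauchy–Schwarz, the third term contributes $O(\sqrt\tau)=O(N^{-4})$.

**Conclusion.** By (5), $\mathbb E\,e_{[K]}=O(N^{-3})$. Since $\mathbb E\rho_{[K]}=1$ and $\mathbb E\hat\rho_{[K]}=1+O(\tau)$,
$$\mathbb E|\rho_{[K]}-\hat\rho_{[K]}|=2\,\mathbb E\,e_{[K]}+\mathbb E(\rho_{[K]}-\hat\rho_{[K]})=O(N^{-3}).$$
Finally, $\rho_{[K]}(v)=\Pr_g(\Pi=v)/\Pr_0(\Pi=v)$. This proves the theorem with $F=F_{[K]}$. ∎

### A.3 Proof of Theorem 3.3

Fix all randomness of the scheme. At the end, let site $k$ forward its data and its two link transcripts to the observer. The budget becomes at most $3b+m(H+1)$, and $h=h_\Pi$ is a function of $\Pi$. For the new budget, $u\le54\min\{n,m+b/H\}$, so Theorem 3.2 applies:
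$$\mathbb E[h_\Pi(a)g(a)]\le CN^{-3}+\mathbb E_0\mathbb E_a\big|\mathbb E_g[w(F)g(a)]\big|.$$
Since $\lambda\le\kappa$, we have $w(\{(a,1)\})=1+\varepsilon g(a)$. If $a$ is not a key of $F$, Lemma A.1(c) gives $|\mathbb E_g[w(F)g(a)]|\le4\tau/\varepsilon\le4N^{-7}$. The keys of $F$ contribute at most $2n2^{-H}$. This proves the first claim.

For a distribution $\hat p$ on items, let $h(a)$ be $2^H(\hat p(a,1)-\hat p(a,-1))/\varepsilon$, clipped to $[-1,1]$. The triangle inequality gives
$$\mathrm{TV}(\hat p,p_g)\ge\frac\varepsilon2\,\mathbb E_a|h(a)-g(a)|=\frac\varepsilon2\big(1-\mathbb E_a[h(a)g(a)]\big).\tag{7}$$
The second claim follows. ∎

## B Proofs for Section 4

### B.1 A diffuse function with local evaluation

Let $2\le r\le N^2$ be a power of two, let $40\ell^2\le H\le N$, and put $q=20\ell$. Read $q$ addresses $a^{(1)},\dots,a^{(q)}\in[r]$ from disjoint blocks of the key $a$. We say that $a$ *touches* the cells $(i,a^{(i)})$ for $i\in[q]$.

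Let $\mathbb F$ be the field of order $2^\nu$, where $\nu=\lceil\log_2(r(H+2)\eta^{-J})\rceil=O(\ell^2)$. Identify $\mathbb F$ with $\mathbb F_2^\nu$ and set $0^{-1}=0$. For $(\alpha,\beta,\gamma)\in\mathbb F^3$, define
$$G_{\alpha,\beta,\gamma}(a)=(-1)^{\langle\beta,\,(\alpha+a(\gamma))^{-1}\rangle},\qquad a(\gamma)=\sum_{j=1}^Ha_j\gamma^j.$$
Give each of the $qr$ cells an independent uniform seed $\theta[i,j]\in\mathbb F^3$, and put
$$g_\theta(a)=\prod_{i=1}^qG_{\theta[i,a^{(i)}]}(a).$$
Thus $\theta$ consists of $3\nu q=O(\ell^3)$ tables of $r$ bits each.

**Lemma B.1.** *The function $g_\theta$ is $r$-diffuse.*

*Proof.* Call a set of keys regular if each subset $T$ with $|T|\le r$ touches at least $|T|$ cells.

Fix a set of $t\le r$ cells. By the AM–GM inequality, a uniform key touches only these cells with probability at most $(t/(qr))^q\le q^{-q}$. So $n$ uniform keys fail to be distinct and regular with probability at most
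$$n^22^{-H}+\sum_{t\ge1}(nqr\,q^{-q})^t\le\eta.$$

For a nonempty set $T$ with $|T|\le r$, averaging over $\beta$ gives
$$\mathbb E\prod_{a\in T}G_{\alpha,\beta,\gamma}(a)=\Pr\Big(\sum_{a\in T}(\alpha+a(\gamma))^{-1}=0\Big).$$
Fix $a_0\in T$. Except with probability $|T|H2^{-\nu}$, the value $a_0(\gamma)$ differs from $a(\gamma)$ for all other $a\in T$. The sum is then a nonzero rational function of $\alpha$, since it has a pole at $a_0(\gamma)$. Its numerator has degree less than $|T|$, and at most $|T|$ values of $\alpha$ make a denominator vanish. The expectation therefore lies in $[0,r(H+2)2^{-\nu}]\subset[0,\eta^J]$.

If $T$ is a union of at most $J$ regular sets, one of them has at least $|T|/J$ elements. So $T$ touches at least $|T|/J$ cells. The expectation of $\prod_{a\in T}g_\theta(a)$ factors over the touched cells, and each factor lies in $[0,\eta^J]$. It is therefore at most $\eta^{|T|}$ in absolute value. ∎

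### B.2 Realization by ARMs and EBMs

We may use parameters bounded by any absolute constant. Replicating hidden neurons a constant number of times, and supplying biases through constant neurons, reduces the bound to $1$. Nonnegative values can be copied through layers, which also lets us pad the depth.

**Lemma B.2 (Table lookup).** *Let $P,Q$ be powers of two and $r=P^2Q^2$. Any table of $r$ bits can be read from a binary address by a network of depth $O(Q)$ and width $O(P+\log r)$, with $O(QP^2+(P+Q)\log r)$ nonzero parameters.*

*Proof.* Write the entries as $T_{ijst}$, with $i,j\in[P]$ and $s,t\in[Q]$. Carry the address bits and their negations through the network. The indicator that one index has a given value is the single neuron $(1-\#\text{mismatching bits})_+$. Compute the indicators for $i$ and $j$ once and carry them as well.

Let $z_{ijs}=\sum_t2T_{ijst}4^{-t}\in[0,2/3]$. In stage $s'=1,\dots,Q$, add to an accumulator
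$$\sum_{j'}\Big(\sum_{i'}z_{i'j's'}\,\mathbb I(i=i')+\mathbb I(j=j')+\mathbb I(s=s')-2\Big)_+.$$
The accumulator ends at $z=z_{ijs}$.

Next, for $t'=1,\dots,Q$, compute the digit $T'=(4z-1)_+-(4z-2)_+$, which equals $T_{ijst'}$. Replace $z$ by $4z-2T'$, and add $(T'+\mathbb I(t=t')-1)_+$ to the output. ∎

Pad $\theta$ to $r'=O(\ell^3r)$ bits, with $r'$ a power of two. Let $j(a)\in[r']$ be read from the first $\log_2r'$ bits of $a$. For $\zeta\in\{\pm1\}^r$, define
$$f_0(a)=(-1)^{\theta_{j(a)}},\qquad f_1(a)=\zeta(a^{(1)})\,g_\theta(a).$$

**Lemma B.3 (Realization).** *Under Assumption 4.1, there are $H=\Theta(R)$ and $r=\Theta(LS/\ell^8)$ meeting the size conditions of Section 3.2 and Appendix B.1, with the following property. For all $0<\varepsilon\le1/2$, all $\theta,\zeta$, and all types $\iota_1,\dots,\iota_K\in\{0,1\}$, some member of $\mathcal P$ satisfies:*

1. *A sample of source $k$ can be generated from an item with law $p_{f_{\iota_k}}$ by a randomized map.*
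2. *A deterministic map sends a sample of source $k$ to an item with law $p_{f_{\iota_k}}$, with bias $\varepsilon'\in[\varepsilon/2,\varepsilon]$ in place of $\varepsilon$.*

*Neither map nor $\varepsilon'$ depends on $\theta$ or $\zeta$.*

*Proof.* Let $Q$ and $P$ be the largest powers of two not exceeding $cL$ and $\ell^{-4}\sqrt{S/L}$, respectively. Put $r=P^2Q^2$. Take $H=D-1$ for ARMs and $H=DQ-1$ for EBMs. The size conditions follow from Assumption 4.1.

**Computing $f_\iota(a)$ from bits.** First perform $O(\ell^3)$ lookups in parallel, using Lemma B.2.

Multiplication in $\mathbb F$ and the linear maps $x\mapsto x^{2^i}$ have Boolean circuits of fan-in two, size $\nu^{O(1)}$ and depth $O(\log\nu)$. Each power $\gamma^j$, and the inverse $x^{2^\nu-2}$, is a product of at most $\nu$ images under these linear maps. The rest of the computation therefore has size $H\ell^{O(1)}$ and depth $O(\log H+\log^2\nu)=O(\ell)$. Each gate takes $O(1)$ neurons.

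Including the input and output stages described below, the network has

- depth $O(Q+\ell)$;
- hidden width $O(\ell^3P)+H\ell^{O(1)}$;
- $O(\ell^4QP^2)+LH\ell^{O(1)}$ nonzero parameters, plus $O(M)$ for ARMs.

Since $P\le W/\ell^4$, Assumption 4.1 places it in $\mathcal F(L,W,S,B)$.

**ARMs.** Assign the bit $0$ to the lower half of the vocabulary and $1$ to the upper half. Choose the embeddings and affine maps so that the scalars are $\sigma(\iota_k),\sigma(a_1),\dots,\sigma(a_{D-1})$, where $a_j$ is the bit of token $j$.

The network recovers each bit from its input $v$ as $(v-\tfrac12)_+/(\sigma(1)-\tfrac12)$. It detects the last position by $\min\{2v_D,1\}$, which is $0$ when $v_D$ is masked and $1$ otherwise.

Before the last position, output zero logits. At the last position, output $\lambda f_{\iota_k}(a)$ on the upper half of the vocabulary and $-\lambda f_{\iota_k}(a)$ on the lower half. Let $y=1$ if the last token is in the upper half, and $y=-1$ otherwise. Then $(a,y)$ has law $p_{f_{\iota_k}}$, and the tokens are independent and uniform within their halves. Both claims hold with $\varepsilon'=\varepsilon$.

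**EBMs.** Store $\iota_k$ in the source embedding. For each coordinate $x_i$, put $t_0=x_i$ and $t_{j+1}=1-|2t_j-1|$. Record the bits $\mathbb I(t_j>\frac12)$ for $0\le j<Q$, and the residual $z_i=t_Q$. Regard the $DQ$ bits as an item $(a,y)$. Under Lebesgue measure, the item and $z\in[0,1]^D$ are independent and uniform. Together they determine $x$ almost everywhere.

Let $\mu$ be the largest power of two not exceeding $1/(8D)$, and put
$$\chi(z)=\Big(1-\sum_i\big(2-\min\{z_i,1-z_i\}/\mu\big)_+\Big)_+.$$
Then $0\le\chi\le1$, and $\chi=1$ on a set of measure at least $1-4\mu D\ge1/2$.

If $\chi(z)>0$, every $z_i$ is at distance at least $\mu$ from $\{0,1\}$. The map $t_j\mapsto t_Q$ is $2^Q$-Lipschitz and sends $\frac12$ into $\{0,1\}$, so $|t_j-\frac12|\ge\mu2^{-Q}$. Each bit then equals $\min\{1,2^Q\mu^{-1}(t_j-\frac12)_+\}$. These multiplications, and those in $\chi$, take $O(Q+\ell)$ doubling layers.

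Compute $yf_{\iota_k}(a)$ from the bits, clip the result to $[-\chi,\chi]$, and multiply by $-\lambda$. The energy is exactly $-\lambda\chi(z)yf_{\iota_k}(a)$, including where $\chi=0$. The density is proportional to
$$\cosh(\lambda\chi(z))\,\big(1+\tanh(\lambda\chi(z))\,y\,f_{\iota_k}(a)\big).$$

For claim 1, draw $z$ with density proportional to $\cosh(\lambda\chi)$. Keep the label with probability $\tanh(\lambda\chi)/\varepsilon$, and otherwise replace it by a fair sign. For claim 2, read off the item. Its bias is $\varepsilon'=\mathbb E\tanh(\lambda\chi)$. This is at least $\varepsilon/2$, because the density of $z$ is largest where $\chi=1$. ∎

### B.3 Proof of Theorems 4.2 and 4.3

**Lower bound.** In Lemma B.3, take $\zeta\equiv1$ and all types equal to $1$, so that the sources are identical. Draw $\theta$ uniformly and set
$$\varepsilon=\min\Big\{\frac12,\ \frac c\ell\sqrt{\frac r{n_{\rm eff}}}\Big\}\ge\frac1N.\tag{8}$$
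By claim 1 of that lemma, any scheme for the model gives a scheme on items with the same budget. Lemma B.1 shows that Theorem 3.3 applies to it. For $b=\infty$, the scheme on items can simply broadcast all items, so its budget is finite.

Push $\hat p_k$ forward by the map in claim 2. This does not increase TV distance. Inequality (7), with bias $\varepsilon'$, gives
$$\mathbb E\,\mathrm{TV}(\hat p_k,p_k)\ge\varepsilon'/4\ge\varepsilon/8$$
for every $k$. Substituting $r=\Theta(LS/\ell^8)$ proves the lower bound.

**Upper bound.** Changing all parameters by at most $\delta$ changes the logits or the energy by at most $N^{O(L)}\delta$ (Wang et al., 2025, Appendices C and D). There are $N^{O(S)}$ sparsity patterns and $O(S)$ free parameters in each. Rounding gives a finite set $\mathcal N$ of models, with $\log|\mathcal N|=O(LS\ell)$, that approximates each member of $\mathcal P$ within TV distance $1/N$ on every source.

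We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). For an empirical measure $\bar p$ and any law $p$, it satisfies
$$\mathrm{TV}(\hat p,p)\le3\min_{p'\in\mathcal N}\mathrm{TV}(p',p)+2\max_A|\bar p(A)-p(A)|,$$
where $A$ ranges over the sets $\{p'>p''\}$ with $p',p''\in\mathcal N$. By Hoeffding's inequality, applying it at each site alone gives error $O(\sqrt{LS\ell/m})$. This settles the case $b/R\le m$.

Otherwise, we send raw samples. An ARM sample takes $O(R\ell)$ bits. An EBM energy is $(BW)^L$-Lipschitz in $x$. Rounding each coordinate to $O(L\ell)$ bits and resampling uniformly in the resulting cell thus changes the law by at most $1/N$. So $C_1R\ell$ bits per sample suffice in both cases, for an absolute constant $C_1$.

Each site broadcasts $t=\min\{m,\lfloor b/(C_1KR\ell)\rfloor\}$ samples. If $t=0$, then $n_{\rm eff}=O(K\ell)=O(S\ell)$ and the bound is trivial. If $t\ge1$, then $Kt\ge c\,n_{\rm eff}/\ell$. Apply the minimum distance estimate to the joint law $p_k(x)/K$ of $(x,k)$, for which TV distance equals average TV error. The error is
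$$O\big(\sqrt{LS\ell/(Kt)}\big)=O\big(\ell\sqrt{LS/n_{\rm eff}}\big).\qquad∎$$

### B.4 Proof of Theorem 4.4

Use Lemma B.3 with $\varepsilon$ as in (8). Give type $0$ to $\lfloor K/2\rfloor$ sources and type $1$ to the rest. The subfamily is indexed by $(\theta,\zeta)$.

**The joint learner.** Convert all samples to items. Estimate $(-1)^{\theta_j}$ by a majority vote of the type-0 labels with $j(a)=j$. Then estimate $\zeta(j)$ by a majority vote of $y\,g_\theta(a)$ over the type-1 items with $a^{(1)}=j$.

Each type has at least $n/3$ samples. By a Chernoff bound, each vote fails with probability at most $\exp(-cn\varepsilon^2/r')$. The condition on $n$ gives $n\varepsilon^2\ge C\ell r'$, so all votes succeed with probability at least $1-1/N$. The votes are two rounds of sums and need budget $O(r'\ell)\le LS$.

**Information in one checkpoint.** Fix the randomness of a merging scheme, and draw $\theta$ and $\zeta$ independently and uniformly. For fixed $\zeta$, the function $f_1$ is $r$-diffuse. Apply Theorem 3.2 to a single type-1 site $j$, with its checkpoint as $\Pi$. This gives a set $F$ of size at most $s_j=\min\{m,18b_j/H+6\}$.

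Let $\rho$ be the likelihood ratio of $\Pi$ against uniform data, and let $\hat\rho=\mathbb E_0[w(F)\mid\Pi]$. Put $\varphi(x)=x\log x$. Since $|\log\rho|\le m$, convexity gives
$$\varphi(\rho)\le\varphi(\hat\rho)+(m+1)|\rho-\hat\rho|.$$
By Jensen's inequality, $\mathbb E\varphi(\hat\rho)\le\mathbb E\varphi(w(F))$.

For fixed $F$, put $\Gamma=(1+\varepsilon^2)^{|F|}$. We have $w\log w\le w\log\Gamma+w^2/\Gamma-w$. Lemma A.1(b), applied to one and to two copies of $F$, gives $\mathbb E_\theta\varphi(w(F))\le2\varepsilon^2|F|+4\tau$. The expected Kullback–Leibler divergence of the checkpoint from its law under uniform data is therefore
$$\mathbb E\varphi(\rho)\le2\varepsilon^2s_j+O(mN^{-3}).$$

**The merged estimate.** Fix a type-1 site $k$, and let $\mathcal O$ consist of $X_k$ and the other sites' checkpoints. These are independent given $(\theta,\zeta)$, and the laws of the type-0 checkpoints do not involve $\zeta$. Each raw item has divergence at most $\varepsilon^2$ from uniform. Since $b\ge KR$, we have $\sum_js_j=O(n_{\rm eff})$. Hence
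$$I(\zeta;\mathcal O\mid\theta)\le\varepsilon^2m+2\varepsilon^2\sum_js_j+O(N^{-2})\le r/8.$$

For any $h$ computed from $\mathcal O$, we can write $\mathbb E_a[h(a)f_1(a)]=r^{-1}\sum_jh_j\zeta(j)$, where each $h_j\in[-1,1]$ depends only on $(\mathcal O,\theta)$. Pinsker's inequality and the independence of the $\zeta(j)$ give
$$\mathbb E[h(a)f_1(a)]\le\frac1r\sum_j\sqrt{2I(\zeta(j);\mathcal O\mid\theta)}\le\sqrt{2I(\zeta;\mathcal O\mid\theta)/r}\le\frac12.$$
By (7), each type-1 source has expected error at least $\varepsilon/8$. At least half of the sources have type 1, so the average error is at least $\varepsilon/16$. ∎
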